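# A Short Convergence Proof for the Wardi–Polak Algorithm for Beam Design Subject to an Eigenvalue Inequality Constraint

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives an elementary convergence proof for the conceptual algorithm of Wardi and Polak, which minimizes the weight of a clamped beam subject to lower bounds on its height and on its first eigenvalue. Every $L^\infty$ accumulation point of the iterates is shown to be feasible and stationary. Along every bounded subsequence, the constraint violation and the optimality function $\varepsilon(\cdot)$ tend to zero. Both conclusions follow from one inequality for the Rayleigh quotient, and the auxiliary assumptions of the original theorems are not needed.

## 1. Introduction

Removing material from an elastic structure can lower its fundamental frequency, so minimum weight design is usually carried out under a constraint on the smallest eigenvalue of a boundary value problem. This eigenvalue need not be differentiable where it is multiple. Descent methods therefore take account of all the eigenvalues which lie close to it.

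Methods of this kind were developed for matrices in [C2, P2] and later in [O1, N1]; a general theory can be found in [P1]. In [W1], Wardi and Polak extended the method of [P2] to a beam whose height is an element of $L^\infty$, and proved that accumulation points of the iterates are stationary. Their proof passes through analytic perturbation theory, contour integrals for spectral projections, continuity and compactness of set valued maps, a computation of the Clarke generalized gradient, and Lebourg's mean value theorem. They also stated a convergence theorem for bounded sequences, whose proof they omitted.

This paper proves both theorems without any of these tools. The main step, Proposition 4.2, shows that a derivative bound which holds on the span of the lowest modes holds for every trial function, with an error controlled by its Rayleigh quotient. Applied to the first mode of a trial design, it bounds the step size from below. Applied to the lowest modes of nearby iterates, it permits passage to the limit. Eigenvectors of different designs are never matched with one another, and no convergent subsequence of eigenvectors or subgradients is extracted.

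The ingredients have precedents. Proposition 4.2 is a quantitative relative of Finsler's lemma [F1]. Its consequence, Proposition 4.3, is an analogue of matrix estimates in which the error is quadratic in the perturbation and is controlled by a spectral gap; see [M1] and, closest to the present use, the eigenvalue approximation lemma of Ding and Grimmer [D1]. The Rayleigh quotient is also the basis of the analysis of optimal columns in [C1], and the passage from a step size bound to convergence is the usual one for Armijo rules [A1]. The contribution here is the direct derivation of the theorems of [W1] from a single inequality.

## 2. Formulation of the Design Problem

Let $\Omega=[0,1]$ and $V=H_0^2(\Omega)$, and let $\bar h,\bar\lambda>0$ be given. We write $\|\cdot\|$ for the $L^\infty$ norm and $(\xi,g)=\int_\Omega \xi g\,dx$. The admissible heights form the set
$$L_+^\infty=\{h\in L^\infty(\Omega)\mid h\ge\bar h\ \text{a.e.}\}.$$
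For $h\in L_+^\infty$ and $y,v\in V$, let
$$a_h(y,v)=\int_\Omega h^3y_{xx}v_{xx}\,dx,\qquad b_h(y,v)=\int_\Omega hyv\,dx. \tag{2.1}$$
Let $\lambda^1(h)\le\lambda^2(h)\le\cdots$ be the eigenvalues of $a_h(y,\cdot)=\lambda b_h(y,\cdot)$, repeated according to multiplicity. With
$$f(h)=\int_\Omega h\,dx,\qquad \psi(h)=\bar\lambda-\lambda^1(h),$$
the design problem is
$$\min\{f(h)\mid h\in L_+^\infty,\ \psi(h)\le0\}. \tag{2.2}$$

For $M\ge\bar h$, let $B_M=\{h\in L_+^\infty\mid\|h\|\le M\}$. The letters $c$ and $C$ denote positive constants which may change from line to line. They depend only on $M$, the problem data and the parameters of the algorithm.

## 3. Rayleigh Quotients: A Summary

We abbreviate $a_h(v,v)$ and $b_h(v,v)$ to $a_h(v)$ and $b_h(v)$, and set $R_h(v)=a_h(v)/b_h(v)$ for $v\ne0$. We need two classical facts [W2], which apply because $V$ is compactly embedded in $L^2(\Omega)$. First, there are $b_h$-orthonormal eigenvectors $e_j$ such that every $v\in V$ has an expansion
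$$v=\sum_j t_je_j,\qquad b_h(v)=\sum_j t_j^2,\qquad a_h(v)=\sum_j\lambda^j(h)t_j^2. \tag{3.1}$$
Second, $\lambda^j(h)$ is the minimum, over $j$-dimensional subspaces of $V$, of the maximum of $R_h$ on the subspace. In particular, $\lambda^1(h)=\min R_h$.

For $h,h'\in L_+^\infty$, each of the ratios $h/h'$ and $h'/h$ is at most $1+\|h-h'\|/\bar h$. Hence
$$R_{h'}(v)\le(1+\|h-h'\|/\bar h)^4R_h(v). \tag{3.2}$$
Minimizing over $v$, we find that for $h,h'\in B_M$,
$$c\le\lambda^1(h)\le C,\qquad|\lambda^1(h)-\lambda^1(h')|\le C\|h-h'\|. \tag{3.3}$$
Finally, $V\subset H^2\cap H_0^1$, and on the larger space the quotient $\int v_{xx}^2/\int v^2$ has eigenvalues $(\pi j)^4$. The min-max principle therefore gives
$$\lambda^j(h)\ge(\bar h^3/M)(\pi j)^4\qquad\forall h\in B_M. \tag{3.4}$$

## 4. The Algorithm

We recall the construction in [W1]. Its parameters are $\alpha,\beta,\nu\in(0,1)$, $\varepsilon_0>0$ and $\gamma\ge1$. For $h\in L_+^\infty$, $\varepsilon\in[0,\varepsilon_0]$ and $v\in V\setminus\{0\}$, let
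$$k(h,\varepsilon)=\min\{k\ge1\mid\lambda^{k+1}(h)-\lambda^k(h)>\varepsilon\},\qquad S_\varepsilon(h)=\operatorname{span}\{e_j\mid j\le k(h,\varepsilon)\},$$
$$\xi_h^v=\frac{3h^2v_{xx}^2-\lambda^1(h)v^2}{b_h(v)}\in L^1(\Omega).$$
The set $G_\varepsilon\psi(h)$ of [W1] is the closed convex hull of the functions $-\xi_h^v$, $v\in S_\varepsilon(h)\setminus\{0\}$. It enters the algorithm only through its support function
$$d_\varepsilon\psi(h,g)=\max\{-(\xi_h^v,g)\mid v\in S_\varepsilon(h)\setminus\{0\}\}. \tag{4.1}$$

Next, let
$$F(h)=\{g\in L^\infty(\Omega)\mid\|g\|\le1,\ h+g\in L_+^\infty\},$$
$$D_\varepsilon(h,g)=\begin{cases}\max\{f(g),\,d_\varepsilon\psi(h,g)\}&\text{if }\psi(h)\ge-\varepsilon,\\ f(g)&\text{otherwise,}\end{cases}$$
and consider the two direction finding problems
$$\theta_{\psi,\varepsilon}(h)=\min_{g\in F(h)}d_\varepsilon\psi(h,g),\qquad\theta_{f,\varepsilon}(h)=\min_{g\in F(h)}D_\varepsilon(h,g). \tag{4.2}$$
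Their solution sets are denoted by $U_{\psi,\varepsilon}(h)$ and $U_{f,\varepsilon}(h)$. With $\Gamma(h)=\exp(-\gamma\max\{\psi(h),0\})$, they are combined into
$$U_\varepsilon(h)=\Gamma(h)U_{f,\varepsilon}(h)+(1-\Gamma(h))U_{\psi,\varepsilon}(h),$$
$$\theta_\varepsilon(h)=\min\{\Gamma(h)\theta_{f,\varepsilon}(h),\ (1-\Gamma(h))\theta_{\psi,\varepsilon}(h)\}.$$
Finally, with $E=\{0,\varepsilon_0,\nu\varepsilon_0,\nu^2\varepsilon_0,\dots\}$, let
$$\varepsilon(h)=\max\{\varepsilon\in E\mid\theta_\varepsilon(h)\le-\varepsilon\},\qquad\theta(h)=\theta_{\varepsilon(h)}(h),\qquad U(h)=U_{\varepsilon(h)}(h). \tag{4.3}$$
A design $h$ is called *stationary* if $\theta(h)=0$.

**Remark 4.1:** Two formulas in [W1] admit a second reading. Its (4.7), as printed, lets $v$ range over eigenvectors only, whereas the matrix construction which it generalizes uses their span. Its (4.13b) omits the test $\psi(h)\ge-\varepsilon$, although it is described as the value of a program which contains this test. Section A6 shows that both theorems below also hold for the printed formulas. □

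All proofs are given in the Appendix. We begin with some immediate consequences of the definitions.

**Proposition 4.1:** Let $h\in B_M$ and $\varepsilon\in[0,\varepsilon_0]$.

a) $k(h,\varepsilon)\le C$, and $R_h(v)\le\lambda^1(h)+C\varepsilon$ for all nonzero $v\in S_\varepsilon(h)$. Moreover, $|d_\varepsilon\psi(h,g)|\le C$ whenever $\|g\|\le1$.

b) The minima in (4.2) are attained and are nonpositive, and $\theta_\varepsilon(h)$ is nondecreasing in $\varepsilon$. If $\theta(h)<0$, then $\varepsilon(h)>0$.

c) $\theta_{\psi,\varepsilon}(h)\le-c$. □

The next result is the inequality on which the convergence proof rests.

**Proposition 4.2:** For all $h\in B_M$, $\varepsilon\in(0,\varepsilon_0]$, $\|g\|\le1$ and $v\in V\setminus\{0\}$,
$$-(\xi_h^v,g)\le d_\varepsilon\psi(h,g)+C\sqrt{R_h(v)\,\frac{R_h(v)-\lambda^1(h)}{\varepsilon}}. \tag{4.4}$$
□

**Proposition 4.3:** For all $h\in B_M$, $\varepsilon\in(0,\varepsilon_0]$, $g\in F(h)$ and $s\in(0,1]$,
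$$\psi(h+sg)\le\psi(h)+s\,d_\varepsilon\psi(h,g)+Cs^2/\varepsilon. \tag{4.5}$$
□

**Algorithm 4.1** [W1]

*Data:* $h_0\in L_+^\infty$.

*Step 0:* Set $i=0$.

*Step 1:* If $\theta(h_i)=0$, stop. Otherwise select any $g_i\in U(h_i)$.

*Step 2:* Let $s_i$ be the largest $s\in\{1,\beta,\beta^2,\dots\}$ which satisfies
$$\psi(h_i+sg_i)-\psi(h_i)\le s\alpha\theta(h_i)\qquad\text{if }\psi(h_i)>0, \tag{4.6a}$$
$$f(h_i+sg_i)-f(h_i)\le s\alpha\theta(h_i)\ \text{ and }\ \psi(h_i+sg_i)\le0\qquad\text{if }\psi(h_i)\le0. \tag{4.6b}$$

*Step 3:* Set $h_{i+1}=h_i+s_ig_i$, increase $i$ by one and return to Step 1. □

**Proposition 4.4:** If $h_i\in B_M$ and $\theta(h_i)<0$, then $s_i$ exists, $s_i\ge c\,\varepsilon(h_i)^2$, and $h_{i+1}\in L_+^\infty$. □

**Theorem 4.1:** Let $\{h_i\}$ be an infinite sequence constructed by Algorithm 4.1. Then every $L^\infty$ accumulation point $\hat h$ of $\{h_i\}$ satisfies $\theta(\hat h)=0$ and $\psi(\hat h)\le0$. □

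A bounded sequence in $L^\infty$ need not have accumulation points. The second theorem covers this case.

**Theorem 4.2:** Let $\{h_i\}$ be an infinite sequence constructed by Algorithm 4.1. Then for every $M$,
$$\sum_{i:\,h_i\in B_M}\varepsilon(h_i)^3<\infty. \tag{4.7}$$
Along every bounded subsequence, $\varepsilon(h_i)\to0$ and $\limsup\psi(h_i)\le0$. □

These results contain Theorems 4.1 and 4.2 of [W1]. They do not require Assumptions 4.1 and 4.2 of that paper, or the hypothesis on $\theta_{\psi,0}(h_i)$ in its second theorem.

## 5. Conclusion

The convergence of Algorithm 4.1 has been reduced to the inequality (4.4), which also yields the quantitative statement (4.7). As in [W1], eigenvalues and search directions are assumed to be computed exactly, and neither boundedness of the iterates nor existence of accumulation points is asserted.

Sections A1–A5 place no restriction on the multiplicity of $\lambda^1(h)$. They apply equally to a clamped plate on a bounded planar domain, with $G_\varepsilon\psi$ defined by the span: one replaces $v_{xx}^2$ by a positive definite quadratic form in the Hessian of $v$, and (3.4) by the standard bound $\lambda^j(h)\ge cj^2$.

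## Appendix A: Proofs

### A1. Proof of Proposition 4.1

a) For $j\le k(h,\varepsilon)$, the definition of $k$ and (3.3), (3.4) give
$$cj^4\le\lambda^j(h)\le\lambda^1(h)+j\varepsilon\le C+j\varepsilon_0.$$
This bounds $k(h,\varepsilon)$, and hence gives the bound on $R_h$. The bound on $d_\varepsilon\psi$ follows because $\|\xi_h^v\|_{L^1}\le4R_h(v)/\bar h$.

b) The set $F(h)$ is weak\* compact and contains $0$. Both objectives in (4.2) are suprema of weak\* continuous linear functionals, so their minima are attained and are nonpositive. Both objectives are nondecreasing in $\varepsilon$, and for all small $\varepsilon>0$ they are the same as for $\varepsilon=0$. Thus if $\theta(h)<0$, then $\theta_\varepsilon(h)=\theta_0(h)\le\theta(h)\le-\varepsilon$ for all small $\varepsilon>0$, and so $\varepsilon(h)>0$.

c) The direction $g=h/\|h\|$ belongs to $F(h)$, and for every $v\ne0$,
$$(\xi_h^v,g)=\frac{3R_h(v)-\lambda^1(h)}{\|h\|}\ge\frac{2\lambda^1(h)}{M}\ge c.\qquad\square$$

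### A2. Proof of Proposition 4.2

Write $\lambda^j=\lambda^j(h)$ and $d=d_\varepsilon\psi(h,g)$, and normalize $v$ so that $b_h(v)=1$. Consider the symmetric form
$$r(y,z)=\int_\Omega g\,(3h^2y_{xx}z_{xx}-\lambda^1yz)\,dx+d\,b_h(y,z).$$
By (4.1), $r(u,u)\ge0$ for $u\in S_\varepsilon(h)$. By (3.3) and Proposition 4.1a), $|r(y,z)|\le C\sqrt{a_h(y)a_h(z)}$.

Split the expansion (3.1) as $v=u+w$, where $u$ collects the terms with $j\le k=k(h,\varepsilon)$. Since $a_h(u)\le a_h(v)=R_h(v)$,
$$-(\xi_h^v,g)-d=-r(v,v)\le r(u,u)-r(v,v)=-r(w,u+v)\le C\sqrt{a_h(w)R_h(v)}.$$
For $j>k$ we have $\lambda^j-\lambda^1>\varepsilon$, and hence $\lambda^j\le(1+\lambda^1/\varepsilon)(\lambda^j-\lambda^1)$. Consequently
$$a_h(w)=\sum_{j>k}\lambda^jt_j^2\le\frac C\varepsilon\sum_j(\lambda^j-\lambda^1)t_j^2=\frac C\varepsilon\,(R_h(v)-\lambda^1).$$
The two displays give (4.4). □

### A3. Proof of Proposition 4.3

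Let $h'=h+sg\in B_{M+1}$, $\lambda=\lambda^1(h)$, $\lambda'=\lambda^1(h')$ and $d=d_\varepsilon\psi(h,g)$. Let $v$ be a first eigenvector for $h'$, normalized so that $b_h(v)=1$, and set $p=R_h(v)-\lambda\ge0$. By (3.2) and (3.3), $R_h(v)\le C$.

Convexity of the cube on $(0,\infty)$ gives $(h')^3\ge h^3+3sh^2g$. Using this, then (4.4), and then completing the square in $\sqrt p$, we obtain
$$\begin{aligned}(\lambda'-\lambda)\,b_{h'}(v)&=a_{h'}(v)-\lambda b_{h'}(v)\\&\ge p+s(\xi_h^v,g)\\&\ge p-sd-Cs\sqrt{p/\varepsilon}\\&\ge-sd-Cs^2/\varepsilon.\end{aligned}$$
Since $|\lambda'-\lambda|\le Cs$ and $|b_{h'}(v)-1|\le s/\bar h$, the left side differs from $\lambda'-\lambda=\psi(h)-\psi(h')$ by at most $Cs^2$. As $\varepsilon\le\varepsilon_0$, (4.5) follows. □

### A4. Proof of Proposition 4.4

Drop the index $i$, and write $\varepsilon=\varepsilon(h)>0$ and $\theta=\theta(h)\le-\varepsilon$. The set $F(h)$ is convex, so $g\in F(h)$ and $h+sg\in L_+^\infty$ for all $s\in[0,1]$.

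If $\psi(h)\ge-\varepsilon$, convexity of $d_\varepsilon\psi(h,\cdot)$ gives
$$d_\varepsilon\psi(h,g)\le\Gamma(h)\theta_{f,\varepsilon}(h)+(1-\Gamma(h))\theta_{\psi,\varepsilon}(h)\le\theta,$$
because both summands are nonpositive. By (4.5), $\psi(h+sg)-\psi(h)\le s\alpha\theta$ whenever $s\le\min\{1,(1-\alpha)\varepsilon^2/C\}$. If instead $\psi(h)<-\varepsilon$, then (3.3) gives $\psi(h+sg)\le0$ whenever $s\le\min\{1,\varepsilon/C\}$.

Finally, if $\psi(h)\le0$, then $\Gamma(h)=1$ and $f(g)\le\theta$. Since $f$ is linear, the test on $f$ in (4.6b) holds for every $s>0$.

Thus, for a suitable $c\le\varepsilon_0^{-2}$, every $s\in(0,c\varepsilon^2]$ passes the test in Step 2. Hence $s_i\ge\beta c\varepsilon^2$. □

### A5. Proof of Theorems 4.1 and 4.2

**Proof of Theorem 4.2:** If no iterate is feasible, then (4.6a) holds for all $i$ and $\psi(h_i)>0$. Otherwise (4.6b) holds from some index on, and $f(h_i)>0$. In either case, telescoping gives $\sum_i s_i|\theta(h_i)|<\infty$. For $h_i\in B_M$, Proposition 4.4 gives $s_i|\theta(h_i)|\ge c\,\varepsilon(h_i)^3$. This proves (4.7).

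Along a bounded subsequence we therefore have $0<\varepsilon(h_i)\to0$. For large $i$, the number $\eta_i=\varepsilon(h_i)/\nu$ belongs to $E$, and the maximality in (4.3) yields
$$-\eta_i<\theta_{\eta_i}(h_i)\le0,\qquad\eta_i\to0. \tag{A5.1}$$
By Proposition 4.1c), $c(1-\Gamma(h_i))<\eta_i$. Hence $\Gamma(h_i)\to1$, that is, $\limsup\psi(h_i)\le0$. □

**Proof of Theorem 4.1:** All limits are taken along a subsequence on which $h_i\to\hat h$. This subsequence is bounded, so (A5.1) holds and $\psi(\hat h)\le0$.

Fix $g\in F(\hat h)$ and set $\tilde g_i=\max\{g,\bar h-h_i\}$. Then $\tilde g_i\in F(h_i)$ and $\|\tilde g_i-g\|\le\|h_i-\hat h\|\to0$. Let $v_i\in S_{\eta_i}(h_i)$ attain the maximum which defines $d_{\eta_i}\psi(h_i,\tilde g_i)$, with $b_{\hat h}(v_i)=1$. By Proposition 4.1a), (3.2) and (3.3),
$$R_{\hat h}(v_i)\to\lambda^1(\hat h).$$
In particular, the $v_i$ are bounded in $V$, so the formula for $\xi_h^v$ shows that $(\xi_{h_i}^{v_i},\tilde g_i)-(\xi_{\hat h}^{v_i},g)\to0$.

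Now apply (4.4) at $\hat h$ to the $v_i$, with a fixed $\varepsilon>0$ so small that $S_\varepsilon(\hat h)=S_0(\hat h)$. The error term tends to zero, and therefore
$$\limsup d_{\eta_i}\psi(h_i,\tilde g_i)\le d_0\psi(\hat h,g).$$
It follows that $\limsup D_{\eta_i}(h_i,\tilde g_i)\le D_0(\hat h,g)$ as well, since $f(\tilde g_i)\to f(g)$ and since $\psi(\hat h)<0$ implies $\psi(h_i)<-\eta_i$ for large $i$. As $g\in F(\hat h)$ was arbitrary,
$$\limsup\theta_{\psi,\eta_i}(h_i)\le\theta_{\psi,0}(\hat h),\qquad\limsup\theta_{f,\eta_i}(h_i)\le\theta_{f,0}(\hat h).$$
By (A5.1), the continuity of $\Gamma$ and Proposition 4.1b),
$$0=\lim\theta_{\eta_i}(h_i)\le\theta_0(\hat h)\le\theta(\hat h)\le0.\qquad\square$$

### A6. Proof of Remark 4.1

This section is needed only for the printed variants of the definitions.

Suppose first that $\theta_{f,\varepsilon}(h)$ is defined as $\min_{g\in F(h)}\max\{f(g),d_\varepsilon\psi(h,g)\}$ for all $h$, with $U_{f,\varepsilon}(h)$ unchanged. This can only increase $\theta_{f,\varepsilon}(h)$, so the inequality $D_\varepsilon(h,g)\le\theta_{f,\varepsilon}(h)$ for $g\in U_{f,\varepsilon}(h)$, used in Section A4, remains true. Proposition 4.1 is unaffected, and in Section A5 the case $\psi(\hat h)<0$ no longer needs separate mention.

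Next, suppose that the maximum in (4.1) is taken only over the eigenvectors in $S_\varepsilon(h)$, and call the result $\tilde d_\varepsilon\psi$. Then $d_0\psi\le\tilde d_\varepsilon\psi\le d_\varepsilon\psi$. We use the following property of the beam, whose proof is a quantitative form of the positivity argument in [L1].

**Fact A6.1:** There exists $\sigma>0$, depending on $M$, such that $\lambda^2(h)-\lambda^1(h)\ge\sigma$ for all $h\in B_M$.

**Proof:** Let $\delta=\lambda^2(h)-\lambda^1(h)$. Since $(h^3(e_j)_{xx})_{xx}=\lambda^j(h)he_j$ in the sense of distributions, $h^3(e_j)_{xx}\in W^{2,\infty}(\Omega)$. Choose $v=t_1e_1+t_2e_2$ with $t_1^2+t_2^2=1$ so that $m=h^3v_{xx}$ vanishes at $0$. Then $Y=(v,v_x,m,m_x)$ satisfies
$$Y_x=AY+(0,0,0,\delta t_2he_2),\qquad Y(0)=(0,0,0,\tau)$$
for some $\tau\in\mathbb R$, where $AY=(Y_2,\,h^{-3}Y_3,\,Y_4,\,\lambda^1(h)hY_1)$.

Let $Z$ solve $Z_x=AZ$, $Z(0)=(0,0,0,1)$. The entries of $A$ are bounded by $C$, and $\|he_2\|_{L^1}\le\sqrt M$. Gronwall's inequality gives $\|Z\|\le C$ and $\|Y-\tau Z\|\le C\delta$.

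The entries of $A$ are also nonnegative, so $Z\ge0$ by Picard iteration. Hence $Z_4\ge1$, $Z_3\ge x$ and $Z_1(1)\ge1/(6M^3)$. Since $Y_1(1)=v(1)=0$, it follows that $|\tau|\le C\delta$. Thus $\|v\|\le C\delta$, and $1=b_h(v)\le C\delta^2$. □

For $\varepsilon<\sigma$, the two versions of (4.1) therefore coincide with $d_0\psi$ on $B_M$. For $\sigma\le\varepsilon\le\varepsilon_0$, we apply (4.5) with $\sigma/2$ in place of $\varepsilon$ and obtain
$$\psi(h+sg)-\psi(h)\le s\,d_0\psi(h,g)+\frac{2Cs^2}{\sigma}\le s\,\tilde d_\varepsilon\psi(h,g)+\frac{2C\varepsilon_0}{\sigma}\,\frac{s^2}{\varepsilon}.$$
Thus Proposition 4.3 holds for $\tilde d_\varepsilon\psi$, and Sections A1 and A4 apply unchanged. Beyond Proposition 4.4, Section A5 uses only the monotonicity in $\varepsilon$ and parameter values below $\sigma$. Both theorems follow. □
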